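# Two Layers Preserve the Geometry of Data-Poisoned Updates in Deep ReLU Networks in the Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Backdoor defenses for federated learning often inspect only a few layers of each update. Experiments suggest that very different layers work equally well, while the classifier head can fail. We determine what each layer sees in infinitely wide, fully connected ReLU networks, plain or residual, linearized at random initialization. We consider updates generated by training on data, with arbitrary inputs, labels, losses and input dimension. At depth $L$, the distribution of such an update's energy over the layers is a cubic polynomial in relative depth, up to an error of $O(1/L)$ times the mean layer energy. Hence the two layers at about 21% and 79% of the depth preserve all distances and angles between client updates up to $O(1/L)$. Asymptotically no other pair does so, and every single layer distorts squared distances by a factor of at least 2. The distortion of the head is unbounded. For the median-based filter CoPR, any interior layer rejects a well-separated attacker group of at most one third of the clients. In plain networks, four layers recover all full-observation decisions with sufficient margin. The two-layer guarantee extends to large finite width, with an arbitrarily small additive error, even if the data are chosen with knowledge of the weights and the observed coordinates.

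## 1 Introduction

A federated server that screens for backdoors must decide which parameters to examine. Some defenses read the last layer (Jebreel & Domingo-Ferrer, 2023), while work on attacks suggests that a few layers are critical to a backdoor (Zhuang et al., 2024). Anonymous (2027) report that their filter, CoPR, does as well on early, middle or late slices of a diffusion model as on the whole model. On a classifier with label skew, the head alone fails.

That paper proves that a subset preserves a decision if it perturbs the scores by sufficiently little compared with the decision margin. It bounds the perturbation for freshly sampled subsets and explicitly leaves fixed slices uncovered. The underlying question thus remains: why should one layer reveal what happened in the others, and which layers should a server read?

For arbitrary uploads there is no such relation, since an attacker can edit only the unobserved layers. A data poisoner has less freedom, because backpropagation writes every example into every layer. The difficulty is cancellation. Filters work with differences of updates, which can be far smaller than the per-example gradients that form them. An attacker can also try to make these gradients cancel in the observed layers only. We therefore need error bounds relative to the update itself, uniformly over datasets.

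We prove such bounds for wide ReLU networks in the kernel regime. Our contributions are the following.

- **A cubic law for all data.** The layerwise energy profile of every data-generated update is within $O(1/L)$ of a mixture of four fixed cubics. No hidden layer carries more than $4+O(1/L)$ times the average energy, and every interior layer carries at least a constant multiple of it.
- **Two layers are sufficient and necessary.** The layers at the Gauss–Legendre nodes preserve the clients' Gram matrix to relative error $O(1/L)$. As $L\to\infty$, no single layer and no other pair of hidden depths achieves vanishing error.
- **Guarantees for fixed observations.** We obtain conditions under which fixed layers suffice for CoPR, and an extension to finite width. We also exhibit a mechanism for the failure of the head: it weakens a faint trigger relative to class imbalance by a factor of order at least $L^2$ in energy.

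## 2 Related Work

**Filtering from partial observations.** DnC samples coordinates (Shejwalkar & Houmansadr, 2021), Zuo et al. (2026) use sparse random projections, and RADAR (2027) draws a projection after submission. These approaches, like Proposition C.1 of Anonymous (2027), rely on randomness independent of the uploads. A reused secret sketch can be broken by quadratically many adaptive queries (Cohen & Stemmer, 2026). Our observation is deterministic and public, and we restrict the attacker to data poisoning.

**Spectra of tangent kernels.** We work in the regime of Jacot et al. (2018). Bietti & Bach (2021) and Chen & Xu (2021) show that depth essentially does not change the function space of the ReLU tangent kernel. Their results concern each fixed depth and give equivalence up to depth-dependent constants. We borrow from Chen & Xu the comparison of kernels through Taylor coefficients and complex analysis; see also Murray et al. (2023). Liang & Tran-Bach (2022) interpret such coefficients through branching processes. Here the estimates must be uniform in both degree and depth, with relative error tending to zero.

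**Large-depth asymptotics.** The decay of angles with depth, and the resulting cubic behavior of backward correlations, are known for individual kernel entries (Huang et al., 2020; Buchanan et al., 2021; Wang et al., 2021). Lou et al. (2022) use signal propagation to study which layers align best with labels. Entrywise errors do not control the relative energy of an update with cancellation. Our main step is an approximation in the positive semidefinite order, valid for all datasets at once.

## 3 Problem Setup and Threat Model

**Networks.** Inputs are unit vectors in $\mathbb R^p$, the width is $N$, and $\sigma$ is the ReLU. All weights are independent standard Gaussians. The *plain* network has $h_0=x$ and
$$h_\ell=\sqrt{2/N}\,\sigma(W_\ell h_{\ell-1}),\qquad 1\le\ell\le L.$$
The *residual* network, with fixed $\beta\in(0,1]$, has a frozen embedding $h_0=W_0x/\sqrt N$ and
$$h_\ell=\sqrt{1-\beta}\,h_{\ell-1}+\frac{\sqrt{2\beta}}{N}V_\ell\,\sigma(W_\ell h_{\ell-1}).$$
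Its layer $\ell$ is the pair $(W_\ell,V_\ell)$. In both cases the output is $f=W_{L+1}h_L$, of any fixed dimension, and layer $L+1$ is the *head*. Set $\beta=1$ for the plain network. The relative depth of layer $\ell$ is $u_\ell=(\ell-1)/L$.

**Updates.** Let $\nabla f(x)$ be the parameter Jacobian at initialization. An update is *data-generated* if it is a finite sum
$$g=\sum_a\nabla f(x_a)^\top c_a \tag{1}$$
with arbitrary inputs $x_a$ and arbitrary coefficient vectors $c_a$. This covers a gradient step at initialization under any loss. It also covers any number of SGD or momentum steps on the linearized network, in any round. The class is closed under linear combinations, so it contains rescaled updates and centered residuals.

The server receives data-generated updates $g_1,\dots,g_n$. Malicious clients choose their inputs and coefficients freely, may collude, and know the defense.

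**The wide limit.** Define the arc-cosine kernels (Cho & Saul, 2009)
$$\kappa_0(t)=1-\frac{\arccos t}{\pi},\qquad \kappa_1(t)=t\kappa_0(t)+\frac{\sqrt{1-t^2}}{\pi}.$$
Both have nonnegative Taylor coefficients summing to one, and $\kappa_1'=\kappa_0$. Put
$$\kappa(t)=(1-\beta)t+\beta\kappa_1(t),\quad \rho_0(t)=t,\quad \rho_{j+1}=\kappa\circ\rho_j,\quad B_\ell=\prod_{j=\ell}^{L-1}\kappa'(\rho_j).$$

We use the following standard limit (Jacot et al., 2018; Yang, 2020). Fix $L$ and finitely many inputs, write $t=\langle x,x'\rangle$, and let $N\to\infty$. In each layer, the empirical law over neurons of the normalized forward and backward signals converges, with all moments, to a centered Gaussian law. The preactivations of layer $\ell$ have covariance $\rho_{\ell-1}(t)$. The backward signals entering its gates are independent of them and have covariance $B_\ell(t)I$.

Consequently, the squared norm of (1) in layer $\ell$ converges in probability to
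$$E_\ell(g)=\langle K_\ell\rangle_g,\qquad\text{where}\quad \langle F\rangle_g:=\sum_{a,a'}\langle c_a,c_{a'}\rangle F(\langle x_a,x_{a'}\rangle),$$
and
$$K_\ell=\omega\,G(\rho_{\ell-1})B_\ell\quad(\ell\le L),\qquad K_{L+1}=\rho_L. \tag{2}$$
Here $(\omega,G)=(1,\,t\kappa_0)$ for the plain network and $(2\beta,\,(\kappa_1+t\kappa_0)/2)$ for the residual network. Write $K=\sum_\ell K_\ell$ and $E=\sum_\ell E_\ell$.

Norms and inner products refer to this limit unless stated otherwise. Outside Appendix E, the positive constants $c,C,L_0,\delta_0$ depend only on $\beta$, and $c,C$ may change between lines. We assume $L\ge L_0$.

## 4 Method

**Two-layer observation.** The server reads the layers
$$\ell_\pm=\left\lceil\left(\frac12\pm\frac1{2\sqrt3}\right)L\right\rceil$$
and measures squared norms by $E^S=\frac L2(E_{\ell_-}+E_{\ell_+})$.

**CoPR.** Let $y_i=g_i-\frac1n\sum_jg_j$, and let $y_0$ be the coordinate-wise median of $y_1,\dots,y_n$. CoPR assigns client $i$ the score $1-\cos(y_i,y_0)$. The margin $\Gamma_i$ is this score minus a threshold, which equals the median score plus $\lambda$ times the median absolute deviation. Clients with $\Gamma_i>0$ are rejected. We set the numerical stabilizer to zero.

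**Four-layer observation.** A coordinate-wise median is not a linear combination of updates, so it needs separate treatment. For $y\in\mathbb R^n$ let $\Psi(y)=(\operatorname{med}y,y)(\operatorname{med}y,y)^\top$. Let $\Phi(\Sigma)=\mathbb E\Psi(Y)$ for $Y\sim\mathcal N(0,\Sigma)$.

The server computes the Gram matrix $\Sigma_\ell$ of $y_1,\dots,y_n$ in the layers $\ell=\lceil jL/5\rceil$, $j=1,\dots,4$. It interpolates the four values $L\Sigma_\ell$ at $u_\ell$ by a cubic $\widehat\Sigma(u)$ and forms
$$\widehat Q=\int_0^1\Phi\big(\widehat\Sigma(u)_+\big)\,du, \tag{3}$$
where $+$ denotes the positive semidefinite part. It then applies the CoPR threshold to the scores $1-\widehat Q_{i0}/(\widehat Q_{ii}\widehat Q_{00})^{1/2}$.

## 5 Theoretical Analysis

The proofs are in Appendices A–E.

### 5.1 Distribution of Energy over Depth

**Theorem 1 (Cubic law).** *For every data-generated $g$ with $E(g)>0$, there is a probability vector $(\pi_0,\dots,\pi_3)$ with $\pi_0+\pi_1\ge c$ such that*
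$$\left|\frac{L\,E_\ell(g)}{E(g)}-P_g(u_\ell)\right|\le\frac CL\quad(1\le\ell\le L),\qquad P_g(u)=4\sum_{j=0}^3\pi_j\binom3j u^{3-j}(1-u)^j.$$
*In particular,*
$$c\,u_\ell^3(1-u_\ell)-\frac CL\ \le\ \frac{L\,E_\ell(g)}{E(g)}\ \le\ 4+\frac CL. \tag{4}$$

The constants do not depend on the input dimension, the number of examples, or their separation. No choice of data can hide an update from an interior layer or concentrate it in a few layers.

### 5.2 Geometry from Two Layers

**Theorem 2 (Two layers are sufficient and necessary).** *Let $g$ range over data-generated updates with $E(g)>0$, in all input dimensions.*

*(a) We have $|E^S(g)-E(g)|\le (C/L)E(g)$ for every $g$.*

*(b) Suppose hidden layers $\ell_1\le\ell_2$ and weights $a_1,a_2\ge0$, depending on $L$, satisfy $L(a_1E_{\ell_1}+a_2E_{\ell_2})=(1+o(1))E$ uniformly in $g$ as $L\to\infty$. Then $\ell_1/L\to\frac12-\frac1{2\sqrt3}$, $\ell_2/L\to\frac12+\frac1{2\sqrt3}$, and $a_1,a_2\to\frac12$.*

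*(c) Uniformly over hidden layers, $\sup_gE_\ell/E\ge(2-o(1))\inf_gE_\ell/E$. For the head, $\inf_gE_{L+1}/E=0$.*

Apply (a) to linear combinations of the client updates, and put $\epsilon=C/L<1$. Their full and observed Gram matrices then satisfy
$$(1-\epsilon)\Sigma\preceq\Sigma^S\preceq(1+\epsilon)\Sigma$$
for any number of clients. Squared distances, Krum scores (Blanchard et al., 2017) and covariance eigenvalues are preserved within a factor $1\pm\epsilon$. The cosine between any two linear combinations changes by at most $2\epsilon/(1-\epsilon)$.

### 5.3 Decisions of the Median-Based Filter

**Theorem 3 (CoPR on fixed layers).** *Let $g_1,\dots,g_n$ be data-generated.*

*(a) Let the attackers form a fraction $\alpha\in(0,1/3]$, and let $a$ be the difference of the two group means. Suppose that, in the full norm, $a\ne0$ and each update is within $\delta_0\alpha\|a\|$ of its group mean. Then CoPR with $\lambda=2$, run on any one layer with $u_\ell\in[0.1,0.9]$, rejects every attacker with probability tending to one as $N\to\infty$.*

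*(b) For the plain network, let $Q$ be the limiting full-parameter Gram matrix of $y_0,\dots,y_n$, and let $\mathcal T=\sum_{i=1}^nQ_{ii}>0$. There is an absolute constant $C_1$ with*
$$\max_{i,j}|\widehat Q_{ij}-Q_{ij}|\le C_1\mathcal T/\sqrt L.$$
*Suppose also that $Q_{ii}\ge\mathcal T/\Lambda$ for $0\le i\le n$, and that $\delta:=C_1\Lambda/\sqrt L\le1/2$. Then the four-layer rule reproduces every full-observation decision with $|\Gamma_i|>8(1+\lambda)\delta$.*

Since $\Lambda\ge n$, the last statement requires the depth to be large compared with $n^2$.

### 5.4 Finite Width and Small Slices

**Proposition 4.** *Fix $p$, the output dimension, $L$, $\gamma\in(0,1]$ and $\tau>0$. In each matrix of layers $\ell_\pm$, fix any $\lceil\gamma N^2\rceil$ entries independently of the weights, and call their union $S$. With probability tending to one as $N\to\infty$, all updates (1) simultaneously satisfy, in the finite-width norms,*
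$$\left|\frac L{2\gamma}\|g_S\|^2-\|g\|^2\right|\le\frac CL\|g\|^2+\tau\Big(\sum_a\|c_a\|\Big)^2.$$

Here the poisoned data may depend on both the realized weights and $S$.

## 6 Worked Examples

Table 1 lists four limiting profiles, derived in Appendix C.

**Table 1:** Energy profiles at large depth, with $u=0$ at the input.

| Source of the update | $P_g(u)$ | Peak |
|---|---|---|
| One example | $1$ | none |
| Class imbalance: one error shared by many unrelated inputs | $4u^3$ | output |
| A faint trigger shared by many unrelated inputs | $12u^2(1-u)$ | $u=2/3$ |
| Two nearly identical inputs with opposite errors | $2(1-u)$ | input |

At depth $u$, the ratio of trigger energy to imbalance energy is asymptotically $3(1-u)/u$ times its value in the full model. The head holds a fraction $\Omega(1/L)$ of the imbalance energy but only $O(1/L^3)$ of the trigger energy. This agrees qualitatively with the failure of the classifier slice under label skew in Anonymous (2027), although their trained convolutional models lie outside our assumptions.

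## 7 Conclusion

In deep ReLU networks in the kernel regime, the energy of every data-generated update follows a cubic across depth. Two specific layers therefore give the geometry of the whole model, and one layer does not.

We do not treat feature learning, convolutions or coordinate-wise adaptive optimizers, and we give no numerical values for the constants or the required width. The restriction to data-generated updates is essential. By (4), $CLK_\ell-K$ is a positive semidefinite kernel when $u_\ell\in[0.1,0.9]$. The inclusion theorem of Aronszajn (1950) then shows that an unrestricted attacker can reproduce the linearized effect of any update inside one such unobserved layer, at $O(\sqrt L)$ times the norm.

## References

Anonymous. Residual-direction filtering for backdoor defense in federated learning. Submission to ICLR, 2027.

N. Aronszajn. Theory of reproducing kernels. *Trans. AMS*, 1950.

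A. Bietti and F. Bach. Deep equals shallow for ReLU networks in kernel regimes. *ICLR*, 2021.

P. Blanchard, E. M. El Mhamdi, R. Guerraoui, and J. Stainer. Machine learning with adversaries: Byzantine tolerant gradient descent. *NeurIPS*, 2017.

S. Buchanan, D. Gilboa, and J. Wright. Deep networks and the multiple manifold problem. *ICLR*, 2021.

L. Chen and S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. *ICLR*, 2021.

Y. Cho and L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.

E. Cohen and U. Stemmer. No escape from the quadratic barrier: Adaptive attacks on linear $\ell_2$ sketches. arXiv:2610.25008, 2026.

P. Erdős, W. Feller, and H. Pollard. A property of power series with positive coefficients. *Bull. AMS*, 1949.

K. Huang, Y. Wang, M. Tao, and T. Zhao. Why do deep residual networks generalize better than deep feedforward networks? A neural tangent kernel perspective. *NeurIPS*, 2020.

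A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

N. M. Jebreel and J. Domingo-Ferrer. FL-Defender: Combating targeted attacks in federated learning. *Knowledge-Based Systems*, 2023.

T. Liang and H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. *JASA*, 2022.

Y. Lou, C. Mingard, and S. Hayou. Feature learning and signal propagation in deep neural networks. *ICML*, 2022.

M. Murray, H. Jin, B. Bowman, and G. Montúfar. Characterizing the spectrum of the NTK via a power series expansion. *ICLR*, 2023.

R. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Comm. Math. Phys.*, 1970.

RADAR: Bounded-leakage robust aggregation for federated learning via post-submission projection sampling. arXiv:2612.48257, 2027.

V. Shejwalkar and A. Houmansadr. Manipulating the Byzantine: Optimizing model poisoning attacks and defenses for federated learning. *NDSS*, 2021.

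T. Wang, S. Buchanan, D. Gilboa, and J. Wright. Deep networks provably classify data on curves. *NeurIPS*, 2021.

G. Yang. Tensor programs II: Neural tangent kernel for any architecture. arXiv:2006.14548, 2020.

H. Zhuang, M. Yu, H. Wang, Y. Hua, J. Li, and X. Yuan. Backdoor federated learning by poisoning backdoor-critical layers. *ICLR*, 2024.

S. Zuo, J. Li, R. Fan, H. Hu, and J. Xu. Dimensionality reduction for robust federated learning: A theoretical analysis and convergence guarantee. arXiv:2605.28335, 2026.

## A Coefficient Estimates Uniform in Degree and Depth

Write $[F]_k$ for the $k$th Taylor coefficient of $F$ at zero, and define
$$\varpi_0=1,\qquad \varpi_k=\frac{L}{\sqrt k\,(k+L^2)}\quad(k\ge1),\qquad \|F\|_*=\sup_{k\ge0}\frac{|[F]_k|}{\varpi_k}.$$
Using principal branches on the unit disc, put
$$b=\frac{3\pi}\beta,\qquad w_j(t)=\frac b{\arccos\rho_j(t)},\qquad R=1-\frac L{w_L},\qquad M_u=\big(u+(1-u)R\big)^3.$$

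**Proposition A.1.** *For $L\ge L_0$:*

*(i) $[R]_k\ge c\varpi_k$ for $k\ge1$, and $0\le R(0)\le C(\log L)/L$.*

*(ii) $\|R^j\|_*\le C$ for $0\le j\le3$, and $\|\rho_L\|_*\le C$.*

*(iii) $\|K_\ell/\omega-M_{u_\ell}\|_*+\|B_\ell-M_{u_\ell}\|_*\le C/L$ for $1\le\ell\le L$.*

### A.1 Dynamics of the Inverse Angle

In terms of the angle $\theta$,
$$\kappa(\cos\theta)=\cos\theta+\frac\beta\pi(\sin\theta-\theta\cos\theta)=\cos\theta+\frac{\theta^3}b+O(\theta^5),\qquad \kappa'(\cos\theta)=1-\frac{3\theta}b.$$
The first expression equals $\cos\varphi(\theta)$ for a function $\varphi$ analytic near zero, with $\varphi'(0)=1$ and $\varphi^2=\theta^2-2\theta^3/b+O(\theta^5)$. Hence $T(w)=b/\varphi(b/w)$ has a convergent Laurent expansion at infinity:
$$T(w)=w+1+\frac3{2w}+O(w^{-2}). \tag{5}$$

Let $\Omega=\{\operatorname{Re}w>r_0,\ |\arg w|<\pi/3\}$, with $r_0\ge1$ a sufficiently large constant. On $\Omega$ the increment $T(w)-w$ is within $1/2$ of $1$, so $T(\Omega)\subset\Omega$. For $v\in\Omega$ and $v_i=T^i(v)$, uniformly in $i\geq 0$,
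$$|v_i|\asymp|v|+i,\qquad \frac{dv_i}{dv}=1+O(|v|^{-1}),\qquad |v_i-v-i|\le C\sum_{j<i}\frac1{|v|+j}. \tag{6}$$
The first estimate follows by taking real parts. The second follows from $T'(w)=1+O(w^{-2})$ and $\sum_j|v_j|^{-2}\le C/|v|$. The third follows by summing (5).

### A.2 From Derivatives to Coefficients

**Lemma A.2.** *Let $\nu\ge0$, and let $F$ be analytic in the unit disc with*
$$|F'(0)|\le(1+\nu)^{-2},\qquad |F''(t)|\le|1-t^2|^{-3/2}\big(1+\nu|1-t|^{1/2}\big)^{-2}.$$
*Then $|[F]_k|\le Ck^{-1/2}/(k+\nu^2)$ for $k\ge1$, with $C$ absolute.*

*Proof.* The case $k=1$ is immediate. For $k\ge2$, apply Cauchy's formula to $[F'']_{k-2}=k(k-1)[F]_k$ on the circle $|t|=1-1/k$. There $|1-t|\ge1/k$ and $|t|^{-k}\le4$, and the integral of $|1-t^2|^{-3/2}$ is $O(\sqrt k)$. Thus $k(k-1)|[F]_k|\le C\sqrt k\,(1+\nu/\sqrt k)^{-2}$. ∎

### A.3 Proof of Proposition A.1(i)

**Change of variable.** Since $\kappa(t)>t$ on $[0,1)$, we have $\rho_J(0)\to1$ as $J\to\infty$. For a large $J$ to be chosen, put $q=\rho_J(0)$ and write
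$$\rho_J(t)=q+(1-q)s(t).$$
The series $s$ has nonnegative coefficients, with $s(0)=0$, $s(1)=1$, $s'(0)>0$ and $s'(1)=1/(1-q)<\infty$.

Set $A=b/\sqrt{2(1-q)}$ and $z=A/\sqrt{1-s}$. Then $w_J=\chi(z)$, where
$$\chi(z)=\frac b{2\arcsin(b/(2z))}=z+O(1/z).$$
For $|s|<1$ we have $|z|\ge A/\sqrt2$ and $|\arg z|<\pi/4$. So for large $J$, the function $\chi$ maps the disc of radius $|z|/10$ about $z$ into $\Omega$. The disc of radius $|w_J|/10$ about $w_J$ also lies in $\Omega$. In particular, $w_j=T^{j-J}(w_J)$ for $j\ge J$.

Until $J$ is fixed, all constants are independent of $J$. Let $m=L-J\ge1$ and $\nu=m/A$, and decompose
$$-\frac1{w_L}=-\frac1{z+m}+\Delta(z).$$

**Main term.** As a function of $s$, the main term is $-\sqrt{1-s}/(A+m\sqrt{1-s})$. It is bounded and analytic off $[1,\infty)$. Deforming Cauchy's contour onto this cut shows that its coefficient of $s^j$, for $j\ge1$, is
$$\frac1\pi\int_1^\infty\frac{A\sqrt{x-1}}{A^2+m^2(x-1)}\,\frac{dx}{x^{j+1}}\ \ge\ \frac cA\,\frac{j^{-1/2}}{j+\nu^2}.$$
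The inequality keeps only the range $1/j\le x-1\le2/j$.

**Error term.** By (6), $T^m(\chi(z))=(z+m)(1+O(1/|z|))$, and its derivative is $1+O(1/|z|)$. Together with Cauchy's estimate on the discs above, this gives
$$|\Delta^{(i)}(z)|\le C|z|^{-i}(|z|+m)^{-2},\qquad i=1,2.$$
Since $|d^iz/ds^i|\le|z||1-s|^{-i}$, we obtain
$$\left|\frac{d^i\Delta}{ds^i}\right|\le\frac C{A^2}|1-s|^{1-i}\big(1+\nu|1-s|^{1/2}\big)^{-2},\qquad i=1,2.$$
By Lemma A.2, the coefficient of $s^j$ in $\Delta$ has absolute value at most $CA^{-2}j^{-1/2}/(j+\nu^2)$.

Now fix $J$ so large that this is at most half the lower bound for the main term. The choice depends only on $\beta$, so constants may depend on $J$ from here on. Take $L\ge2J$. We have shown that the coefficient of $s^j$ in $R$ is at least $c\varpi_j$ for all $j\ge1$.

**Return to $t$.** The weights $\varpi_j$ decrease for $j\ge1$, so
$$[R]_k\ge c\sum_{j=1}^k\varpi_j[s^j]_k\ge c\varpi_k\sum_{j=1}^k[s^j]_k.$$
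The last sum is the probability that a renewal process with step generating function $s$ visits $k$. It is positive because $s'(0)>0$. For an aperiodic step law with finite mean, this probability converges to the reciprocal of the mean (Erdős et al., 1949). It is therefore bounded below, and $[R]_k\ge c\varpi_k$.

Finally, (5) and $w_j(0)\asymp j$ give $w_L(0)-L\asymp\log L$ for large $L$. This proves the bounds on $R(0)$. ∎

### A.4 Proof of Proposition A.1(ii)

Write $w=w_J$. We first record its regularity in $t$.

The functions $\kappa_0,\kappa_1$ are analytic at every point of the closed disc except $\pm1$, near which they are analytic functions of $\sqrt{1\mp t}$. Since $[\kappa]_0,[\kappa]_1>0$, we have $|\rho_j(t)|<1$ for $j\ge1$, $|t|\le1$, $t\ne1$. Near $t=1$ we have $\arccos\rho_j=\varphi^{\circ j}(\arccos t)$. So $1/w$ has the same regularity as $\kappa_0$. It vanishes only at $t=1$, to first order in $\sqrt{1-t}$. With $D_i=|1-t|^{-i}|1+t|^{1/2-i}$, it follows that on the disc
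$$|w|\asymp|1-t|^{-1/2},\qquad |w^{(i)}|\le C|w|D_i\quad(i=1,2),\qquad D_1^2\le CD_2. \tag{7}$$

By (7) and Lemma A.2 with $\nu=L$, for any $F$ analytic in the disc,
$$|F^{(i)}(t)|\le\frac{CD_i|w|}{(|w|+L)^2}\ \ (i=1,2)\quad\Longrightarrow\quad|[F]_k|\le\frac{C\varpi_k}L\ \ (k\ge1). \tag{8}$$

**Lemma A.3.** *If $\Delta$ is analytic on $\Omega$, with $|\Delta|\le C/L$ and $|\Delta'(w)|\le C(|w|+L)^{-2}$, then $\|\Delta\circ w\|_*\le C/L$.*

*Proof.* At the points $w(t)$, Cauchy's estimate gives $|\Delta''(w)|\le C|w|^{-1}(|w|+L)^{-2}$. The chain rule and (7) then give the hypothesis of (8). The constant coefficient is bounded by assumption. ∎

By (6), $|w_L|\asymp|w|+L$ and $dw_L/dw=O(1)$. Applying the lemma to $(1-L/w_L)^j/L$ and to $\cos(b/w_L)/L$ proves (ii). ∎

It follows that
$$\|M_u-M_{u'}\|_*\le C|u-u'|,\qquad u,u'\in[0,1]. \tag{9}$$

### A.5 Proof of Proposition A.1(iii)

We treat $G(\rho_{\ell-1})B_\ell$ and also allow $G\equiv1$, which gives the claim for $B_\ell$. In each case $G(\cos\theta)$ extends to an entire function of $\theta$ that equals one at zero.

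**Layers $\ell>J$.** Put $v=w_{\ell-1}$, $v_i=T^i(v)$ and $m=L-\ell+1$, so that $v_m=w_L$. By (5), the following functions are analytic at infinity and satisfy
$$(1-3/v)\big(T(v)/v\big)^3=1+O(v^{-2}),\qquad G(\cos(b/v))\big(T(v)/v\big)^3=1+O(v^{-1}).$$
Since $B_\ell=\prod_{i=1}^{m-1}(1-3/v_i)$, telescoping gives
$$G(\rho_{\ell-1})B_\ell=(v/v_m)^3U(v),\qquad U=1+O(|v|^{-1}),\quad U'=O(|v|^{-2}). \tag{10}$$
The bounds on $U$ use (6) and $\sum_i|v_i|^{-r}\le C|v|^{1-r}$ for $r=2,3$.

Let $d=v_m-v-m$. By (6),
$$|d|\le C\big(1+\log(1+m/|v|)\big)\le C(|v_m|/|v|)^{1/2},\qquad |d'|\le C/|v|.$$
Because $(1-u_\ell)L=m$, we have $M_{u_\ell}=(1-m/v_m)^3=((v+d)/v_m)^3$. The difference to be bounded is therefore $\Delta=Z/v_m^3$, where
$$Z=v^3(U-1)-3v^2d-3vd^2-d^3,$$
$$Z'=3v^2(U-1)+v^3U'-6vd-3d^2-3(v+d)^2d'.$$
Using $1\le|v|\le C|v_m|$, we get $|Z|\le C|v_m|^2$ and $|Z'|\le C|v_m|$. Hence
$$|\Delta|\le C/|w_L|,\qquad |d\Delta/dv|\le C/|w_L|^2.$$
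These bounds hold throughout $\Omega$, and $dv/dw=O(1)$. Lemma A.3 gives $\|\Delta\|_*\le C/L$.

**Layers $\ell\le J$.** Write $G(\rho_{\ell-1})B_\ell=HB_{J+1}$, where $H=G(\rho_{\ell-1})\prod_{j=\ell}^J\kappa'(\rho_j)$. There are finitely many such $H$, and none depends on $L$. Each has the regularity described in Appendix A.4 and satisfies $H(1)=1$. Thus
$$|H-1|\le C/|w|,\qquad |H^{(i)}|\le CD_i/|w|\quad(i=1,2).$$
By (10) with $G\equiv1$ and Cauchy's estimate,
$$\left|\frac{d^iB_{J+1}}{dw^i}\right|\le\frac{C|w|^{3-i}}{(|w|+L)^3},\qquad i=0,1,2. \tag{11}$$
The product rule and (7) show that $(H-1)B_{J+1}$ satisfies the hypothesis of (8). Its value at zero is $O(L^{-3})$, so $\|(H-1)B_{J+1}\|_*\le C/L$. The previous case gives $\|B_{J+1}-M_{J/L}\|_*\le C/L$, and (9) gives $\|M_{J/L}-M_{u_\ell}\|_*\le C/L$. Adding the three bounds completes the proof. ∎

## B Proof of Theorem 1

For an update (1), put $\mu_k=\|\sum_ac_a\otimes x_a^{\otimes k}\|^2\ge0$ and $\mathcal M=\sum_k\varpi_k\mu_k$. All series involved converge absolutely on $[-1,1]$, so
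$$\langle F\rangle_g=\sum_k[F]_k\mu_k,\qquad|\langle F\rangle_g|\le\|F\|_*\,\mathcal M. \tag{12}$$

Let $\overline M=\int_0^1M_u\,du=(1+R+R^2+R^3)/4$. By Proposition A.1(i), $R$ has nonnegative coefficients and $\langle1\rangle_g+\langle R\rangle_g\ge c\mathcal M$. Together with part (ii), this gives $\langle\overline M\rangle_g\asymp\mathcal M$.

Sum part (iii) over the layers, using (9) for the Riemann sum and part (ii) for the head. This gives $\|K/(\omega L)-\overline M\|_*\le C/L$. Therefore
$$\frac{E_\ell(g)}\omega=\langle M_{u_\ell}\rangle_g+O\!\left(\frac{\mathcal M}L\right),\qquad \frac{E(g)}{\omega L}=\langle\overline M\rangle_g+O\!\left(\frac{\mathcal M}L\right)\asymp\mathcal M. \tag{13}$$
Dividing proves the theorem with
$$P_g(u)=\frac{\langle M_u\rangle_g}{\langle\overline M\rangle_g},\qquad \pi_j=\frac{\langle R^j\rangle_g}{4\langle\overline M\rangle_g}. \tag{14}$$
The lower bound in (4) uses $\pi_0+\pi_1\ge c$. The upper bound uses $\binom3ju^{3-j}(1-u)^j\le1$. ∎

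## C Extremal Profiles and Proof of Theorem 2

### C.1 The Four Profiles

Use a single output coordinate and orthonormal vectors $e_0,e_1,\dots$. We evaluate (14), first taking limits of the data at fixed $L$ and then using $R(0)\to0$.

1. For one example, $\langle F\rangle_g=F(1)$. Since $R(1)=1$, the profile is $1$.
2. Give $e_1,\dots,e_m$ coefficient $1/m$ each. As $m\to\infty$, $\langle F\rangle_g\to F(0)$. The profile tends to $M_u(0)/\overline M(0)=4u^3+o(1)$.
3. For $a\le m$, give the clean input $e_a$ coefficient $-1/m$ and the triggered input $\eta e_0+\sqrt{1-\eta^2}\,e_{m+a}$ coefficient $1/m$. Then $\langle F\rangle_g\to F(\eta^2)-F(0)$. As $\eta\to0$, the profile tends to $[M_u]_1/[\overline M]_1=12u^2(1-u)+o(1)$.
4. Give two inputs at angle $\theta$ the coefficients $\pm1$. Then $\langle F\rangle_g=2(F(1)-F(\cos\theta))$. As $\theta\to0$ we have $R(\cos\theta)\uparrow1$, and the profile tends to $2(1-u)$.

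In example 2, the head's limiting share is $\rho_L(0)/K(0)\ge c/L$. In example 3 it is $\rho_L'(0)/[K]_1=O(L^{-3})$. Indeed, $\rho_L'=\rho_{J+1}'B_{J+1}$ is $O(L^{-3})$ at zero by (11), and $[K]_1\ge cL\varpi_1\ge c$ by Appendix B.

### C.2 Proof of Theorem 2

**(a)** The two-point Gauss–Legendre rule is exact for cubics. Hence the average of $P_g$ at $\frac12\pm\frac1{2\sqrt3}$ equals $\int_0^1P_g=1$. The depths $u_{\ell_\pm}$ are within $1/L$ of these nodes, and $|P_g'|\le12$. Theorem 1 gives the claim.

**(b)** Example 1 gives $a_1+a_2\to1$. Along any convergent subsequence, the weights and depths converge to a rule with nodes $v_1,v_2$ that integrates the four profiles exactly. These profiles span all cubics. So $(u-v_1)(u-v_2)$ is orthogonal to both $1$ and $u$ on $[0,1]$, which forces its roots to be $\frac12\pm\frac1{2\sqrt3}$. Exactness for $1$ and $u$ then forces both weights to be $1/2$.

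**(c)** At every $u\in[0,1]$, the largest of the four profiles is at least one and at least twice the smallest:

- At the endpoints, one profile vanishes.
- For $0<u\le3/5$, the third divided by the second is $3(1-u)/u\ge2$.
- For $3/5\le u<1$, the third divided by the fourth is $6u^2>2$.

The convergence in Appendix C.1 is uniform in $u$, so Theorem 1 proves the claim for hidden layers.

For the head, use example 4. Its head energy is $2(1-\rho_L(\cos\theta))\le\theta^2$. For small $\theta$, its first-layer energy is at least $2\omega(1-G(\cos\theta))\ge c\theta$. Let $\theta\to0$. ∎

## D Proof of Theorem 3

### D.1 One Interior Layer

The vector $a$ and the deviations from the group means are data-generated. By (4), the hypothesis therefore holds in the norm of layer $\ell$, with $\delta_0$ replaced by $\delta_1=C\delta_0$. After enlarging $C$, it also holds at finite width with probability tending to one. We work in this layer.

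Let $e$ be the coordinate-wise median of the updates minus the benign mean. In each coordinate, at least $n/2-\alpha n\ge n/6$ benign values are at least as far from the benign mean as the median is. Summing over coordinates gives $\|e\|^2\le6\delta_1^2\alpha^2\|a\|^2$.

As in the decomposition of Anonymous (2027), $y_0=-\alpha a+e$. Benign residuals lie within $\delta_1\alpha\|a\|$ of $-\alpha a$, and malicious residuals lie within the same distance of $(1-\alpha)a$. So benign scores are at most $C\delta_1$ and malicious scores are at least $2-C\delta_1$. Benign clients form a majority, so the median score and the median absolute deviation are both at most $C\delta_1$. For small $\delta_0$, every attacker exceeds the threshold. ∎

### D.2 Four Layers

**Matrix estimates.** Write all residuals over a common list of inputs, with coefficients $c_{ia}$. Let $\Sigma[F]$ be the matrix with entries $\sum_{a,a'}\langle c_{ia},c_{ja'}\rangle F(\langle x_a,x_{a'}\rangle)$. Applying (12) and (13) to linear combinations of residuals gives $\pm\Sigma[F]\preceq(C/L)\|F\|_*\Sigma[K]$. Hence, in trace norm,
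$$\|\Sigma[F]\|_1\le C\|F\|_*\,\mathcal T/L. \tag{15}$$

The median is 1-Lipschitz and vanishes at zero, so
$$|\Psi_{ij}(y)-\Psi_{ij}(y')|\le\|y-y'\|\,(\|y\|+\|y'\|). \tag{16}$$
For positive semidefinite matrices, $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2\le\|\Sigma-\Sigma'\|_1$ (Powers & Størmer, 1970). Coupling two Gaussian vectors through their square roots therefore gives
$$|\Phi_{ij}(\Sigma)-\Phi_{ij}(\Sigma')|\le\|\Sigma-\Sigma'\|_1^{1/2}\big(\sqrt{\operatorname{tr}\Sigma}+\sqrt{\operatorname{tr}\Sigma'}\big). \tag{17}$$

**Contribution of one layer.** Let $2\le\ell\le L$. Each entry of a per-example gradient is a row quantity times a column quantity. By the wide limit, the layer contributes $\mathbb E\Psi(Y)$ to $Q$, where
$$Y_i=\sum_aX(x_a)\langle c_{ia},\Xi(x_a)\rangle,\qquad X(x)=2\cdot\mathbf 1\{Z_1(x)>0\}\,\sigma(Z_2(x)).$$
Here $\Xi,Z_1,Z_2$ are independent Gaussian processes with covariances $B_\ell I$, $\rho_{\ell-1}$ and $\rho_{\ell-2}$. Thus $\mathbb EX(x)X(x')=G(\rho_{\ell-1}(t))$.

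Put $\zeta=G(\rho_{\ell-1}(0))=1-O(1/\ell)$. Extend $Z_1,Z_2$ to an infinite orthonormal sequence orthogonal to the data. The averages of $X$ along this sequence converge in mean square to some $X_0\ge0$. This variable is independent of $\Xi$ and satisfies $\mathbb EX_0^2=\mathbb EX_0X(x_a)=\zeta$.

Define $Y'$ by replacing each $X(x_a)$ with $X_0$. Since $\Psi$ is homogeneous of degree two,
$$\mathbb E\Psi(Y')=\Phi(\Sigma[\zeta B_\ell]),\qquad \mathbb E\|Y-Y'\|^2=\operatorname{tr}\Sigma[K_\ell-\zeta B_\ell].$$
For $u\in[u_\ell,u_{\ell+1}]$, Proposition A.1 and (9) give
$$\|K_\ell-\zeta B_\ell\|_*+\|\zeta B_\ell-M_u\|_*\le C/\ell.$$
By (15)–(17), the layer's contribution is within $C\mathcal T/(L\sqrt\ell)$ of $\Phi(\Sigma[M_u])$ in each entry.

**Summation and interpolation.** The first layer and the head contribute $O(\mathcal T/L)$. Summing over layers, and using $\Phi(L\Sigma)=L\Phi(\Sigma)$, we obtain entrywise
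$$Q=\int_0^1\Phi(L\Sigma[M_u])\,du+O(\mathcal T/\sqrt L).$$

The matrix $L\Sigma[M_u]$ is positive semidefinite and cubic in $u$. At the four nodes it is within $C\mathcal T/L$ of $L\Sigma_\ell$ in trace norm. The nodes are uniformly separated, so the same bound holds between $L\Sigma[M_u]$ and $\widehat\Sigma(u)$ on all of $[0,1]$. Passing to $\widehat\Sigma(u)_+$ at most doubles the error, since it is a nearest positive semidefinite matrix in trace norm. Now (3) and (17) give the bound on $\widehat Q-Q$.

**Decisions.** Under the additional hypothesis, $|\widehat Q_{ij}-Q_{ij}|\le\delta\sqrt{Q_{ii}Q_{jj}}$. Each score therefore changes by at most $\xi=2\delta/(1-\delta)\le4\delta$. As in Theorem 2 of Anonymous (2027), the median changes by at most $\xi$ and the median absolute deviation by at most $2\xi$. Each margin thus changes by at most $2(1+\lambda)\xi\le8(1+\lambda)\delta$. ∎

## E Proof of Proposition 4

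By Theorem 2(a), it suffices to prove two convergences in probability, uniformly over pairs of inputs. The empirical kernel of each layer must converge to $K_\ell I$. For $\ell=\ell_\pm$, so must $\gamma^{-1}$ times the kernel restricted to $S$. Constants in this appendix may depend on $L$, $\gamma$ and the input and output dimensions.

**Pointwise convergence.** For whole layers this is (2). For an observed matrix, fix two inputs and two output coordinates. The product of the two gradient entries at position $(i,j)$ has the form $a_ib_j/N^2$. The empirical second moments of $a$ and $b$ are bounded in probability.

The law of the network is invariant under relabeling neurons, so we may permute the indices $i$ and $j$ uniformly and independently. For a uniform permutation $\varsigma$, the sum $\sum_ia_{\varsigma(i)}z_i$ has mean $\bar a\sum_iz_i$ and variance at most $2\overline{a^2}\|z\|^2$. Apply this first to the rows and then to the columns. The restricted sum equals $\gamma\bar a\bar b+O_P(N^{-1/2})$, and $\bar a\bar b$ is the full sum.

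**Uniformity.** With probability tending to one, all weight matrices have operator norm at most $3\sqrt N$. Fix a finite $\eta$-net of the sphere, and let $x$ be within $\eta$ of a net point $x_0$. In each layer, the two preactivation vectors differ by at most $C\eta\sqrt N$.

At most $C\eta^{2/3}N$ preactivations can therefore move by more than $\eta^{2/3}$. By the Gaussian limit at the net points, with probability tending to one at most $\eta^{2/3}N$ of them start within $\eta^{2/3}$ of zero. So at most a fraction $C\eta^{2/3}$ of the gates differ between $x$ and $x_0$.

The normalized backward signals at $x_0$ have empirical fourth moments converging to constants independent of $x_0$. By Cauchy–Schwarz, their restrictions to the differing gates have normalized norm at most $C\eta^{1/6}$. Telescoping the backward recursion and using the operator norm bounds gives
$$\|\nabla f(x)-\nabla f(x_0)\|_F\le C\eta^{1/6}$$
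for all such pairs simultaneously. The same bound holds after restriction to $S$. The kernels converge on the finite net, their limits are continuous, and $\eta$ is arbitrary. The convergence is therefore uniform. ∎
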